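\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\title{Optimal P-value Weighting When the Prior and Current Studies Share Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
P-value weights are usually required to come from independent data, but genome-wide association studies often share subjects. We ask how to test $J$ hypotheses when the prior and current statistics have correlation up to $\rho$. Bayes weights lose family-wise error control once $\rho$ is of order $1/\log J$. We give an explicit adjusted p-value that restores control for every $J$, every weighting scheme, and any dependence between the tests. The adjustment is asymptotically optimal at all weights that are $o(J)$ simultaneously. Written as the sine of an angle, each normalized critical value must be rotated by $\arcsin\rho$, up to a right angle. For sparse effects, the adjusted method with rank-based weights attains the power of the optimal meta-analysis, while remaining valid whatever the effects in the prior study are.
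\end{abstract}

\tableofcontents

\section{Introduction}

Large genetic studies reuse their subjects. A birth cohort or a biobank contributes to many consortia, and each consortium releases only summary statistics. An analyst who takes one study as prior information for another usually cannot remove the people who appear in both.

This is a difficulty for p-value weighting. Given p-values $P_1,\ldots,P_J$ and weights $w_i\ge0$ with sum $J$, weighted Bonferroni rejects when $P_i\le qw_i$. The expected number of false rejections is at most $\alpha=Jq$, provided that the weights come from independent data. \citet{dfko} derived the Bayes weights, which are optimal under a Gaussian prior, and computed them from the z-scores of an earlier study. In one of their three examples, a lipids study serves as the prior for a schizophrenia study. They note that the two have 1,459 subjects in common. How much overlap can weighting tolerate, and what is the best correction when there is more?

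We answer both questions in the Gaussian means model. Let $\rho$ bound the correlation between the studies. Uncorrected weights are asymptotically safe if $\rho\log J\to0$. This scale is sharp, and we find the limiting error rate of the Bayes weights on it.

Our main contribution is a correction. We replace each p-value by a one-dimensional integral, and then run weighted Bonferroni at a slightly smaller level. The method has no tuning parameter, and it does not need to know how the weights were chosen. We prove a matching lower bound. If $b$ is the unweighted Bonferroni critical value, the optimal correction acts on critical values asymptotically as
\[
b\sin\theta\ \longmapsto\ b\sin\{\min(\theta+\arcsin\rho,\ \pi/2)\}.
\]

It turns out that the correction need not cost any power. When the two studies have the same sparse effects, the corrected method with simple weights is asymptotically as powerful as the best joint analysis. The joint analysis is invalid when the prior trait has effects of its own, and the corrected method is not.

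Section \ref{sec:rel} reviews earlier work and Section \ref{sec:thy} states the results. Section \ref{sec:gwas} explains their use in genome-wide association studies (GWAS). All proofs are in Section \ref{sec:proofs}.

\section{Related Work}
\label{sec:rel}

Optimal weights for known effects are due to \citet{rubin} and \citet{rw}, and \citet{grw} introduced weights for the false discovery rate. \citet{dfko} allowed uncertain effects, and \citet{dob} added convex constraints. These weights are treated as fixed, or as independent of the p-values. Weights learned from the current data have been justified by special constructions \citep{ih,sj}, or by limiting the complexity of the class of weights \citep{lb}. We place no restriction on how the prior study is used.

The closest work is by \citet{iwr}. They combine a p-value $P$ with a random weight $w$ of null mean at most one. They prove that $P/w$ is an admissible p-value under independence, and that $2\min(P,1/w)$ is admissible under arbitrary dependence, both capped at one. With $w\le J$ and $\alpha<1$, the second rule never improves on Bonferroni. Our method covers the correlations in between, and has these two rules as its limits. For a single test with a known alternative and independent studies, they also show that unnormalized likelihood ratio weights are efficient as the level tends to zero. Our power result allows overlap and unknown effects, and keeps the weights normalized. It uses weights that decay with the prior rank, an idea found in \citet{il}.

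In genetics, \citet{ls} adapted meta-analysis to overlapping subjects. \citet{lw} and \citet{leb} corrected Bayesian false discovery rates for overlap, the latter by a linear decorrelation of the z-scores. These methods do not give family-wise error control for arbitrary prior effects.

In selective inference, \citet{ry} select on a noisy copy of the data and test on an independent remainder. No such remainder is available to us. Corrections based on max-information or stability \citep{dw,rog,zj} bound one density by a constant multiple of another, up to an additive error, and then lower the level by that constant. Our validity proof borrows this device, but lets the bound vary with the test statistic. We will see that a constant cannot be optimal.

\section{Theoretical results}
\label{sec:thy}

\subsection{Background}

We test $H_i:\mu_i\le0$ using $T_i\sim\mathcal N(\mu_i,1)$ and $P_i=\Pb(T_i)$, where $\Pb=1-\Phi$. The signs are opposite to those in \citet{dfko}, so that critical values are positive. Let $\varphi$ be the normal density, $z_v=\Pb^{-1}(v)$, and $b=z_q$. In asymptotic statements, $J\to\infty$ with $\alpha=Jq\in(0,1/3]$ fixed.

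Let the $\sigma$-field $\mathcal G$ contain the prior information. We say that the \emph{overlap is at most} $\rho$ if, for each $i$,
\begin{equation}
\label{model}
T_i=\mu_i+\rho_i\xi_i+(1-\rho_i^2)^{1/2}\zeta_i,\qquad |\rho_i|\le\rho .
\end{equation}
Here $\rho_i$ is a constant, $\xi_i$ and $\zeta_i$ are standard normal, $\xi_i$ is $\mathcal G$-measurable, and $\zeta_i$ is independent of $\mathcal G$. Neither $\xi_i$ nor $\zeta_i$ is observed. The dependence across $i$ is arbitrary. A \emph{weighting scheme} is any $\mathcal G$-measurable vector $w\ge0$ with sum $J$. Throughout, $0<\rho<1$ unless stated otherwise, and
\[
\tau=(1-\rho^2)^{1/2},\qquad \psi=\arcsin\rho,\qquad \chi=\pi/2-\psi .
\]

Our lower bounds need only a special case, the \emph{basic model}. There the prior z-scores are $T_{0i}$, and the pairs $(T_{0i},T_i)$ are independent and bivariate normal, with means $(m_i,\mu_i)$, unit variances and correlation $\rho$. Thus $\xi_i=T_{0i}-m_i$. The \emph{complete null} means that all $m_i$ and $\mu_i$ are zero.

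Let $N_0$ and $N$ be the prior and current sample sizes. We keep $\sigma=(N/N_0)^{1/2}$ fixed and put $\gamma=(1+\sigma^2)^{1/2}$. By Bayes weights we mean those of \citet{dfko} with their default prior $\mu_i\sim\mathcal N(\sigma T_{0i},\sigma^2)$. Their theorem on the form of these weights gives $qw_i=\Pb\{c_\Lambda(T_{0i})\}$, where
\begin{equation}
\label{bayes}
c_\Lambda(x)=\frac{\gamma(x^2+\Lambda)^{1/2}-x}{\sigma},
\end{equation}
whenever some $\Lambda\ge2\log\gamma$ makes the weights sum to $J$.

\subsection{A small overlap inflates the error rate}

We first see what happens if the overlap is ignored.

\begin{theorem}[Uncorrected weights]
\label{thm:fail}
Let $\rho$ depend on $J$, with $\rho\log J\to d\in[0,\infty]$.

(a) If $d<\infty$ and the overlap is at most $\rho$, weighted Bonferroni with any weighting scheme makes at most $\alpha e^d+o(1)$ false rejections in expectation.

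(b) Under the complete null of the basic model, the family-wise error rate with Bayes weights tends to $1-\exp(-\alpha e^{d/\gamma})$ if $d<\infty$. It tends to one if $d=\infty$ and $\limsup\rho<1/\gamma$.
\end{theorem}

For $J=10^6$, $\rho=0.1$ and $N=N_0$, the factor $e^{d/\gamma}$ is about $2.7$. When the prior study is much the larger one, $\gamma$ is near one, and the Bayes weights are almost the worst case.

The usual validity proof conditions on the prior study. That argument cannot be repaired, however small $\rho$ is.

\begin{proposition}[No conditional correction]
\label{prop:cond}
In the basic model, suppose that a procedure has family-wise error rate at most $\alpha$ conditionally on $T_0$, for all means. Then for all means it makes a rejection with probability at most $\alpha$.
\end{proposition}

The obstacle is that $m_i$ is unknown. For the same reason we cannot test with the decorrelated statistic $(T_i-\rho T_{0i})/\tau$. When $\mu_i=0$, its mean is $-\rho m_i/\tau$.

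\subsection{Adjusted p-values restore error control}

Define the fraction
\begin{equation}
\label{omega}
\omega=\frac{\rho\log(1/\rho)}{\tau\chi}=\frac1\chi\int_0^\chi\tan\psi\,\tan\theta\,d\theta .
\end{equation}
The integrand is convex and increases from 0 to 1, so $0<\omega\le1/2$. Let $R>0$ be the unique solution of $\delta(R)=\omega q$, where
\begin{equation}
\label{delta}
\delta(R)=\Pb(R)+\frac{\omega\chi}{2\pi}\,e^{-R^2/2}.
\end{equation}
Put $s(y)=\tau y-\rho(R^2-y^2)^{1/2}$ for $\rho R\le y\le R$, and $s(y)=0$ for $y<\rho R$. The \emph{adjusted p-value} is $\widetilde P_i=\min\{1,U(T_i)\}$, where
\begin{equation}
\label{U}
U(t)=\frac1\tau\int_{\min(t,R)}^{R}\varphi\{s(y)\}\,dy .
\end{equation}
The \emph{adjusted method} rejects $H_i$ when $\widetilde P_i\le(1-\omega)qw_i$.

\begin{theorem}[Validity and exact level]
\label{thm:valid}
(a) Let the overlap be at most $\rho$. For every $J$, every $q\in(0,1]$ and every weighting scheme, the adjusted method makes at most $\alpha=Jq$ false rejections in expectation. In particular, it controls the family-wise error rate strongly.

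(b) Fix $\rho$. Under the complete null of the basic model, the supremum of this expectation over weighting schemes tends to $\alpha$.

(c) Fix also $\rho^2<\kappa_1<\kappa_2<1$. If the method's threshold for $P_i$ is multiplied by any constant greater than one when $J^{\kappa_1}\le w_i\le J^{\kappa_2}$, then the supremum exceeds $\alpha$ for all large $J$.
\end{theorem}

Part (a) only uses that the expected weights of the true nulls sum to at most $J$, so it also covers unnormalized weights. As $\rho\to0$, we have $\omega\to0$ and $U(t)\to\Pb(t)$ for $t\ge0$, which gives weighted Bonferroni. As $\rho\to1$, we have $\omega\to1/2$ and $R\to z_{q/2}$, which gives the rule $2\min(P_i,1/w_i)\le q$. These are the two rules of \citet{iwr}.

\subsection{The optimal correction is a rotation}

Theorem \ref{thm:valid} leaves open whether a correction of a different shape could be much better for some weights. We now rule this out. For $r>0$ and $z\in[0,\infty]$, let
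\[
A_r(z)=\begin{cases}\tau z+\rho(r^2-z^2)^{1/2}&\text{if }z\le\tau r,\\ r&\text{if }z>\tau r.\end{cases}
\]
Thus $A_r(r\sin\theta)=r\sin\{\min(\theta+\psi,\pi/2)\}$. Errors will be measured by
\[
e_J(z)=\frac1{1+z}+\frac{\log\log J}{(\log J)^{1/2}} .
\]

A \emph{symmetric rule} maps a weight vector $w$ to critical values $c_i(w)$, so that permuting the weights permutes the critical values. It rejects when $T_i\ge c_i(w)$. We call it \emph{safe} if, under the complete null of the basic model, its family-wise error rate is at most $\alpha$ for every weighting scheme. This is much less than Theorem \ref{thm:valid}(a) provides.

\begin{theorem}[Rotation law]
\label{thm:rot}
Fix $\rho$. There is a constant $C=C(\rho,\alpha)$ such that the following hold for all large $J$.

(a) A hypothesis with any weight $w_i\in[0,J]$, and uncorrected critical value $z=z_{qw_i}$, has critical value at most $A_b(z)+Ce_J(z)$ under the adjusted method.

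(b) Under any safe rule of the form $c_i=c(w_i)$, its critical value is at least $A_b(z)-Ce_J(z)$.

(c) Under any safe symmetric rule, for all $w$ and $k\le J$, the $k$-th smallest critical value is at least $A_b(z_{\alpha/k})-Ce_J(z_{\alpha/k})$.
\end{theorem}

The error tends to zero whenever $w_i=o(J)$. So one correction is asymptotically the best for all such weights at once. The condition $z\ge\tau b$ corresponds to $w_i\le J^{\rho^2+o(1)}$. Weights below this size cannot give an appreciable gain over Bonferroni.

The formula has a simple informal explanation. The $J$ points $(\xi_i,\zeta_i)$ fill a disc of radius about $b$. A weighting scheme can select on $\xi_i$ but not on $\zeta_i$, so among the hypotheses with weight $w_i$, the largest $\zeta_i$ is at most about $z$. The maximum of $\rho\xi+\tau\zeta$ over the part of the disc with $\zeta\le z$ is $A_b(z)$.

We can now compare with lowering $q$ by a common factor, as a max-information bound would. For $z=b\sin\theta$ with $\theta\le\chi$,
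\begin{equation}
\label{trig}
A_b(z)^2-z^2=\rho\,b^2\sin(2\theta+\psi).
\end{equation}
Taking $\theta=\chi/2$ in part (b), the factor must be at most $J^{-\rho+o(1)}$. The critical values are then at least $(z^2+\rho b^2)^{1/2}-o(b)$. At every other angle they exceed ours by a multiple of $(\log J)^{1/2}$.

\subsection{Adjusted weighting is as powerful as meta-analysis}

Consider the basic model with $K=\lfloor J^\kappa\rfloor$ signals at uniformly random positions, where $0\le\kappa<1$. The signals have means $(m,\mu)=(N_0^{1/2}\nu,N^{1/2}\nu)$ with $\nu>0$, and all other means are zero. Power is the expected fraction of signals rejected. The optimal meta-analysis statistic has unit variance, and at a signal its mean is
\[
D=N_{\rm meta}^{1/2}\,\nu,\qquad N_{\rm meta}=\frac{N+N_0-2\rho(NN_0)^{1/2}}{1-\rho^2}.
\]
Let $r_i$ be the rank of $T_{0i}$, counted from the largest. The \emph{harmonic weights} are $w_i=J/(r_i\sum_{j\le J}1/j)$. They use no knowledge of $\nu$, $\kappa$ or the sample sizes.

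\begin{theorem}[Optimal power]
\label{thm:power}
Fix $0\le\rho<\min(\sigma,1/\sigma)$ and let $\kappa^*=1-N_0/N_{\rm meta}$. Use harmonic weights in the adjusted method, or in ordinary weighted Bonferroni if $\rho=0$. Let $\Delta\in\mathbb R$.

(a) If $\kappa<\kappa^*$ and $D-b\to\Delta$, the power tends to $\Phi(\Delta)$. Every procedure based on $(T_0,T)$ that makes at most $\alpha$ false rejections in expectation, for all means in the basic model, has power at most $\Phi(\Delta)+o(1)$.

(b) If $\kappa>\kappa^*$ and $\mu-A_b(\kappa^{1/2}b)\to\Delta$, the power tends to $\Phi(\Delta)$. Every safe symmetric rule, with any weighting scheme, has power at most $\Phi(\Delta)+o(1)$.
\end{theorem}

The optimality in (b) is narrower than in (a). It does not cover procedures that are valid only for one particular use of the prior z-scores, and we leave their best power open.

Say that a method has effective sample size $N_{\rm eff}$ if its power passes from zero to one at $N_{\rm eff}\nu^2\sim2\log J$. Bonferroni has $N_{\rm eff}=N$. In part (a) we obtain the full $N_{\rm meta}$. In part (b) we obtain $N/A_1(\kappa^{1/2})^2$, which falls to $N$ at $\kappa=1-\rho^2$. The choice of weights matters here, even without overlap.

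\begin{proposition}[Effective sample size of Bayes weights]
\label{prop:geo}
Let $\rho=0$, $\kappa<\sigma/\gamma$ and $\mu^2/(2\log J)\to\beta\in(0,\infty)$. The power with Bayes weights tends to zero if $\beta<\sigma/\gamma$, and to one if $\beta>\sigma/\gamma$. Thus $N_{\rm eff}=\{N(N+N_0)\}^{1/2}$.
\end{proposition}

The default Bayes weights start from a flat prior, which does not anticipate sparsity. They reach the geometric mean of the current and pooled sample sizes. For $\kappa<\kappa^*$, harmonic weights reach the pooled size.

\section{Application to Genome-Wide Association Studies}
\label{sec:gwas}

\subsection{Choosing the overlap parameter}

Suppose that two quantitative traits with correlation $r$ are studied in one population, with $n$ shared subjects. In the usual normal approximation, $T_0$ and $T$ both have the linkage disequilibrium matrix $\Sigma$ as covariance. Their cross-covariance is $\rho_0\Sigma$, where $\rho_0=rn/(NN_0)^{1/2}$ \citep[see][]{bs}. Then $T-\rho_0T_0$ is independent of $T_0$. So \eqref{model} holds with $\rho=n/(NN_0)^{1/2}$ for any weights computed from $T_0$, whatever $r$ and $\Sigma$ are. The condition on $\rho$ in Theorem \ref{thm:power} holds unless one sample contains the other.

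The weights may instead use the raw prior data, or several prior studies. Splitting $T_i$ into the contributions of shared and new subjects gives \eqref{model}, in the same approximation, with $\rho=(n/N)^{1/2}$.

\subsection{Practical remarks}

The method has three steps. \textbf{(1)} Compute $\omega$ from \eqref{omega} and solve $\delta(R)=\omega q$. \textbf{(2)} Tabulate the function \eqref{U}, which is the same for all variants. \textbf{(3)} Run weighted Bonferroni on the adjusted p-values at level $(1-\omega)q$. Two-sided tests, and tests in the direction of the prior effect, can be treated as $2J$ one-sided tests.

For example, let $J=10^6$, $\alpha=0.05$ and $\rho=0.1$. Then $\omega\approx0.16$ and $R\approx5.7$. The critical value moves from about $3.9$ to $4.3$ at weight 1000, and from about $5.3$ to $5.5$ at weight one. It never exceeds $R$, even at weight zero.

Our results are theoretical, and we have not reanalyzed any data. For the lipids and schizophrenia pair, $n/(NN_0)^{1/2}\approx0.03$, and the true correlation may be much smaller. We do not claim that the published findings for that pair are affected.

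\section{Proofs}
\label{sec:proofs}

The hazard $\varphi(z)/\Pb(z)$ is increasing, and for $z\ge0$ it lies between $\max\{z,(1+z)/3\}$ and $1+z$. This gives
\begin{align}
0\le z_{v'}-z_v&\le 3\log(v/v')/(1+z_v) &&(0<v'\le v\le1/2),\label{q1}\\
z_v^2&=2\log(1/v)+O(\log\log J)&&(J^{-2}\le v\le1/2).\label{q2}
\end{align}
``With high probability'' means with probability tending to one.

\subsection{Two lemmas on the adjusted p-value}

In this subsection $R>0$ is arbitrary.

\begin{lemma}
\label{lem:key}
If the overlap is at most $\rho$, $H_i$ is true, and $u\ge0$ is $\mathcal G$-measurable, then $\pr(\widetilde P_i\le u)\le E(u)+\delta(R)$.
\end{lemma}

\begin{proof}
Since $U$ is non-increasing, we may take $\mu_i=0$. We may also take $\rho_i=\rho$. Indeed, after enlarging the probability space we can write
\[
(1-\rho_i^2)^{1/2}\zeta_i=\tau\zeta+(\rho^2-\rho_i^2)^{1/2}\zeta',
\]
where $\zeta,\zeta'$ are standard normal and $\zeta,\zeta',\mathcal G$ are independent. Adding $\zeta'$ to $\mathcal G$ gives $T_i=\rho\xi+\tau\zeta$, with $\xi$ standard normal and $\mathcal G$-measurable.

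Given $\mathcal G$, the density of $T_i$ is $f(y\mid\xi)=\varphi\{(y-\rho\xi)/\tau\}/\tau$. Let $h(y)=\varphi\{s(y)\}/\tau$ for $y<R$, and $h(y)=0$ otherwise. The integral of $h$ over the half-line $\{y:U(y)\le u\}$ is $u$. Therefore
\[
\pr(\widetilde P_i\le u\mid\mathcal G)\le u+\int\{f(y\mid\xi)-h(y)\}_+\,dy ,
\]
the case $u\ge1$ being trivial. We bound the expectation of the last integral. The range $y\ge R$ contributes $\Pb(R)$. The range $y\le\rho R$ contributes nothing, since $h=\varphi(0)/\tau\ge f$ there.

In the remaining range write $y=R\sin(\theta+\psi)$, with $0<\theta<\chi$. Then $s=s(y)=R\sin\theta$. Put $x=R\cos\theta$ and $t=\tan\psi$. We have
\[
y=\rho x+\tau s,\qquad x-st=R\cos(\theta+\psi)/\tau>0,\qquad dy=\tau(x-st)\,d\theta .
\]
The ratio $f(y\mid x+v)/h(y)=\exp(stv-t^2v^2/2)$ is at most one for $v\le0$, and at most $e^{stv}$ for $v>0$. Also $\varphi(x+v)\le\varphi(x)e^{-xv}$. Hence
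\[
E\{f(y\mid\xi)-h(y)\}_+\le h(y)\varphi(x)\int_0^\infty e^{-xv}(e^{stv}-1)\,dv
=\frac{e^{-R^2/2}}{2\pi\tau}\,\frac{st}{x(x-st)} .
\]
Integrating over $y$ gives $(2\pi)^{-1}e^{-R^2/2}\int_0^\chi t\tan\theta\,d\theta$. By \eqref{omega}, this is the second term of \eqref{delta}.
\end{proof}

\begin{lemma}
\label{lem:U}
For $0\le\theta\le\chi$,
\begin{align}
U\{R\sin(\theta+\psi)\}&=\int_\theta^\chi(1-\tan\psi\tan v)\,\varphi(R\sin v)\,R\cos v\,dv\label{Uint}\\
&\le(1-\tan\psi\tan\theta)\,\Pb(R\sin\theta).\notag
\end{align}
Consequently $U\{A_R(z_u)\}\le u$ for $0\le u\le1/2$.
\end{lemma}

\begin{proof}
Substitute $y=R\sin(v+\psi)$ in \eqref{U}, and use $\cos(v+\psi)/\tau=(1-\tan\psi\tan v)\cos v$. The factor in parentheses decreases from one to zero, which gives the inequality. If $z_u\le\tau R$, apply it with $R\sin\theta=z_u$. Otherwise $A_R(z_u)=R$ and $U(R)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fail} - Uncorrected weights}
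\label{pf:fail}

(a) Use Lemma \ref{lem:key} with $R=(2\log J)^{1/2}$. Since $\rho\to0$, we have $J\delta(R)\to0$. For $0\le y<R$ we have $y^2-s(y)^2\le\rho R^2$. This follows from \eqref{trig} with radius $R$ if $y\ge\rho R$, and is immediate otherwise. Thus $U(y)\le\tau^{-1}J^\rho\,\Pb(y)$ for $y\ge0$. The event $P_i\le qw_i$ forces $T_i>0$, so it implies $\widetilde P_i\le\tau^{-1}J^\rho qw_i$. Summing over the true nulls gives the bound $\alpha J^\rho/\tau+J\delta(R)\to\alpha e^d$.

(b) We first locate the hypotheses that carry the weight. Let $a=(2\log J)^{1/2}$, and note that $c_{\ell a^2}(ax)=a\,c_\ell(x)$ in \eqref{bayes}. Substituting $x=\ell^{1/2}\sinh v$ gives $c_\ell(x)=\ell^{1/2}(\gamma\cosh v-\sinh v)/\sigma\ge\ell^{1/2}$, and
\[
g_\ell(x):=x^2+c_\ell(x)^2=\ell\gamma(\gamma\cosh2v-\sinh2v)/\sigma^2 .
\]
The minimum of $g_\ell$ is $\ell\gamma/\sigma$, attained only at $\tanh2v=1/\gamma$. For $\ell^*=\sigma/\gamma$ the minimum is one. The minimizer $x^*>0$ and $c^*=c_{\ell^*}(x^*)$ satisfy
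\[
x^{*2}=(1-\ell^*)/2,\qquad c^{*2}=(1+\ell^*)/2,\qquad 2x^*c^*=1/\gamma .
\]

Let $S(\ell)=\sum_i\Pb\{a\,c_\ell(T_{0i}/a)\}$. Each term decreases in $\ell$. For a closed set $F$, the terms with $T_{0i}/a\in F$ have expected sum at most
\begin{equation}
\label{first}
Ja\int_F e^{-a^2g_\ell(x)/2}\,dx\le J^{1-\inf_Fg_\ell+o(1)} .
\end{equation}
So $S(\ell)\to0$ in probability if $\ell>\ell^*$. If $\ell<\ell^*$, then $g_\ell(x^*)<1$. With high probability $J^{1-x^{*2}+o(1)}$ of the $T_{0i}/a$ lie in $[x^*,x^*+\epsilon]$, and taking $\epsilon$ small shows that $S(\ell)\to\infty$. Hence \eqref{bayes} applies with high probability, and $\Lambda/a^2\to\ell^*$ in probability.

Now let $F=\{x:|x-x^*|\ge\epsilon\}$. By continuity and $g_\ell(x)\ge x^2$, there is an $\ell<\ell^*$ with $\inf_Fg_\ell>1$. By \eqref{first} and monotonicity, the levels $qw_i$ with $T_{0i}/a\in F$ sum to $o_p(1)$. Call the other indices central. Their levels sum to $\alpha-o_p(1)$. With high probability their critical values $c_i=c_\Lambda(T_{0i})$ are all $a\{c^*+O(\epsilon)\}$.

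Given $T_0$, the rejections are independent, with probabilities $p_i=\Pb\{(c_i-\rho T_{0i})/\tau\}$. The family-wise error rate is $1-E\prod_i(1-p_i)$.

Suppose $d<\infty$. With high probability all $|T_{0i}|\le2a$, and all $c_i$ are of exact order $a$. Since $\rho=O(a^{-2})$, the hazard bounds give, uniformly in $i$,
\[
p_i/(qw_i)=\exp\{\rho T_{0i}c_i+o(1)\}.
\]
This ratio is bounded, and it equals $\exp\{d/\gamma+O(\epsilon)+o(1)\}$ for central indices. As $\epsilon$ is arbitrary, $\sum_ip_i\to\alpha e^{d/\gamma}$ in probability. Also $\max_ip_i\to0$, and the limit follows.

Suppose $d=\infty$. We have
\[
c_i-(c_i-\rho T_{0i})/\tau=(\rho/\tau)\{T_{0i}-c_i\tan(\psi/2)\}.
\]
Since $x^*/c^*=\tan\{\arcsin(1/\gamma)/2\}$ and $\limsup\rho<1/\gamma$, this is at least a positive multiple of $\rho a$ for central indices, once $\epsilon$ is small. As $\rho a^2\to\infty$, their ratios $p_i/(qw_i)$ tend to infinity uniformly. So $\sum_ip_i\to\infty$ in probability. \qed

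\subsection{Proof of Proposition \ref{prop:cond} - No conditional correction}

Under the means $(m,\mu)$, the law of $T$ given $T_0=x$ is $\mathcal N\{\mu+\rho(x-m),\tau^2I\}$. It is the same under the means $(m-\mu/\rho,0)$, for which every rejection is false. So the conditional probability of a rejection is at most $\alpha$ for Lebesgue almost every $x$. Integrate over $x$. \qed

\subsection{Proof of Theorem \ref{thm:valid} - Validity and exact level}

(a) Apply Lemma \ref{lem:key} with $u=(1-\omega)qw_i$, and sum over the true nulls. The total is at most $(1-\omega)Jq+J\omega q=\alpha$.

(b) For fixed $\rho$, the second term of \eqref{delta} dominates as $R\to\infty$. Hence
\begin{equation}
\label{R}
Je^{-R^2/2}/(2\pi)\to\alpha/\chi .
\end{equation}
Let $I=[\epsilon,\chi-\epsilon]$. If $T_{0i}=R\cos\theta_i$ with $\theta_i\in I$, set
\[
u_i=U\{R\sin(\theta_i+\psi)\},\qquad p_i=\Pb(R\sin\theta_i).
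\]
Otherwise set $u_i=p_i=0$. By Mills' ratio and \eqref{R}, uniformly for $\theta\in I$,
\[
J\,\varphi(R\cos\theta)\,R\sin\theta\;\Pb(R\sin\theta)\to\alpha/\chi .
\]
Thus the $p_i$ with $\theta_i$ in an interval $I'\subset I$ have expected sum tending to $\alpha|I'|/\chi$. By Lemma \ref{lem:U} and \eqref{omega},
\[
\limsup E\sum_iu_i\le\frac\alpha\chi\int_I(1-\tan\psi\tan\theta)\,d\theta<(1-\omega)\alpha .
\]
The terms are independent, and $0\le u_i\le p_i\le\Pb(R\sin\epsilon)\to0$. So the variances of these sums tend to zero.

With high probability, the weights $w_i=u_i/\{(1-\omega)q\}$ therefore sum to less than $J$, and we can give the remainder to an index with $T_{0i}<0$. If this fails we use uniform weights. On the good event, a hypothesis with $\theta_i\in I$ has critical value $R\sin(\theta_i+\psi)=\rho T_{0i}+\tau R\sin\theta_i$. Its conditional rejection probability is $p_i$. The expected number of false rejections is thus at least $\alpha(1-2\epsilon/\chi)-o(1)$. Let $\epsilon\to0$.

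(c) Keep the same weights. Restricting the integral \eqref{Uint} to $[\theta_i,\theta_i+\epsilon/2]$ gives a lower bound on $u_i$. Together with $u_i\le p_i$, it shows that $w_i=J^{\cos^2\theta_i+o(1)}$ uniformly on $I$. Since $\cos^2\chi=\rho^2$, there is a closed interval $I'\subset(0,\chi)$ of positive length, not depending on $\epsilon$, on which $\kappa_1<\cos^2\theta<\kappa_2$. Take $\epsilon$ small enough that $I'\subset I$.

Multiplying a threshold by $B>1$ lowers the critical value by at least $(\log B)/(R+1)$, by the upper hazard bound. By the lower hazard bound, this multiplies $p_i$ by at least $B^{\sin\theta_i+o(1)}$ for $\theta_i\in I'$. The lower bound in (b) therefore increases by a positive constant that does not depend on $\epsilon$. For small $\epsilon$ it exceeds $\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:rot} - Rotation law}

Differentiation shows that $A_r(z)$ is non-decreasing and 1-Lipschitz in each of $r$ and $z$.

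(a) By Lemma \ref{lem:U}, the critical value is at most $A_R(z_u)$ with $u=(1-\omega)qw_i$. By \eqref{q1}, $z_u\le z+3\log2/(1+z)$. By \eqref{q2} and \eqref{R}, $|R-b|=O\{\log\log J/(\log J)^{1/2}\}$. The Lipschitz property gives the claim.

(c) Fix $w$, and let $c_{(k)}$ be its $k$-th smallest critical value. Consider the weighting scheme that permutes $w$ so that the $j$-th largest $T_{0i}$ receives the $j$-th smallest critical value, for every $j$. This is possible because the rule is symmetric.

Take any $l\le k$ with $z:=z_{\alpha/l}\le\tau b$. By \eqref{q2}, $l\le J^{\tau^2+o(1)}$, so $20l/J\le1/2$ for large $J$. Put $x=z_{20l/J}$. The number of $T_{0i}$ above $x$ is binomial with mean $20l$. By Chebyshev's inequality it is at least $l$ with probability at least $0.9$. On that event, given $T_0$, there are $l$ hypotheses rejected independently, each with probability at least $p=\Pb\{(c_{(k)}-\rho x)/\tau\}$. Safety gives $0.9(1-e^{-lp})\le\alpha$. For $\alpha\le1/3$ this implies $lp\le3\alpha/2$, that is,
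\begin{equation}
\label{low}
c_{(k)}\ge\rho x+\tau z_{3\alpha/(2l)} .
\end{equation}
By \eqref{q1}, $z_{3\alpha/(2l)}\ge z-O\{1/(1+z)\}$. By \eqref{q2}, $x^2=b^2-z^2+O(\log\log J)$, and here $b^2-z^2\ge\rho^2b^2$. So \eqref{low} gives $c_{(k)}\ge A_b(z)-O\{e_J(z)\}$, uniformly in $l$.

If $z_{\alpha/k}\le\tau b$, take $l=k$. Otherwise take the largest $l$ with $z_{\alpha/l}\le\tau b$. Then $z=\tau b-O(1/b)$ by \eqref{q1}, so $A_b(z)=b-O(1/b)$, and the claim follows again.

(b) Let $k=\min(\lfloor J/w_i\rfloor,J-1)$. Give $k$ hypotheses the weight $w_i$, and give the remainder to one other hypothesis. Then $c(w_i)\ge c_{(k)}$, and we apply (c). If $k=\lfloor J/w_i\rfloor$, then $qw_i\le\alpha/k\le2qw_i$, and \eqref{q1} lets us replace $z_{\alpha/k}$ by $z_{qw_i}$. If $k=J-1$, the bound in (c) is $b-O\{\log\log J/(\log J)^{1/2}\}$, which suffices because $A_b\le b$. \qed

\subsection{Proof of Theorem \ref{thm:power} - Optimal power}

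We use Theorem \ref{thm:rot}(a) only for $z<b$, where it is trivially true for ordinary weighted Bonferroni at $\rho=0$. Theorem \ref{thm:rot}(c) also holds at $\rho=0$, since fixed weights give $c_{(k)}\ge z_{3\alpha/(2k)}$ as in \eqref{low}. So the argument below includes that case.

Fix a signal $i$, and let $X=T_{0i}$ and $V=(T_i-\rho X)/\tau$. These are independent normals with unit variance. Their mean vector has squared length $m^2+(\mu-\rho m)^2/\tau^2=D^2$, so we can write
\[
(X,V)=D(\cos\theta^*,\sin\theta^*)+(\xi_i,\zeta_i).
\]
Then $\mu=D\sin(\theta^*+\psi)$ and $\sigma=\rho+\tau\tan\theta^*$. The assumption on $\rho$ says that $0<\theta^*<\chi$. Also $\kappa^*=\sin^2\theta^*<\tau^2$.

In both parts $D\ge b-O(1)$. In (b) this holds because $A_b(\kappa^{1/2}b)\ge b\sin(\theta^*+\psi)$. Hence $X\ge b\cos\theta^*-O_p(1)$. By Markov's inequality, $r_i\le K+J\Pb(X)\log J$ with high probability. By \eqref{q2}, the uncorrected critical value then satisfies
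\begin{equation}
\label{rank}
z_{qw_i}^2\le\max(\kappa b^2,\ b^2-X^2)+O(\log\log J).
\end{equation}
The adjusted critical value is monotone in the weight, so we may apply Theorem \ref{thm:rot}(a) at this upper bound.

(a) Here $b^2-X^2=b^2\{\kappa^*+o_p(1)\}$ is the larger term in \eqref{rank}. The critical value is at most $\rho X+\tau(b^2-X^2)^{1/2}+o_p(1)$. So $H_i$ is rejected once $V-(b^2-X^2)^{1/2}$ exceeds an $o_p(1)$ term. A Taylor expansion gives
\[
V-(b^2-X^2)^{1/2}=\frac{\Delta+\xi_i\cos\theta^*+\zeta_i\sin\theta^*}{\sin\theta^*}+o_p(1).
\]
Thus the power is at least $\Phi(\Delta)-o(1)$.

For the upper bound take any procedure as in the statement, and a set $S$ of $K-1$ indices. For $i\notin S$, let $p_i$ be the probability of rejecting $H_i$ when the signal set is $S$. Then $\sum_{i\notin S}p_i\le\alpha$. Adding $i$ to the signal set is a Gaussian shift of Mahalanobis length $D$. By the Neyman--Pearson lemma, the rejection probability becomes at most $\Phi(D-z_{p_i})$. This is concave and increasing in $p_i$. Averaging over $i$ and $S$ bounds the power by $\Phi(D-z_{\alpha/(J-K+1)})\to\Phi(\Delta)$. By Theorem \ref{thm:valid}(a), the bound also applies to the adjusted method.

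(b) Now $\kappa b^2$ is the larger term in \eqref{rank}. The critical value is at most $A_b(\kappa^{1/2}b)+o(1)$ with high probability, so the power is at least $\Phi(\Delta)-o(1)$.

Conversely, apply Theorem \ref{thm:rot}(c) with $k=\lceil K/\log J\rceil$, for which $z_{\alpha/k}=\kappa^{1/2}b+o(1)$. Whatever the weights are, fewer than $k$ critical values lie below $A_b(\kappa^{1/2}b)-o(1)$. So the power of a safe symmetric rule is at most $k/K+\Phi\{\Delta+o(1)\}$. The adjusted method is such a rule. \qed

\subsection{Proof of Proposition \ref{prop:geo} - Effective sample size of Bayes weights}

Use the notation of Section \ref{pf:fail}. For $\ell>\ell^*$, the signals add at most $K\Pb(\ell^{1/2}a)\le J^{\kappa-\ell}\to0$ to $S(\ell)$. The $J-K$ nulls behave as before, so again $\Lambda/a^2\to\ell^*=\sigma/\gamma$ in probability. For a signal, $T_i/a\to\beta^{1/2}$, while its critical value divided by $a$ tends to
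\[
c_{\ell^*}(\beta^{1/2}/\sigma)=\{\gamma(\beta+\sigma^2\ell^*)^{1/2}-\beta^{1/2}\}/\sigma^2 .
\]
This is smaller than $\beta^{1/2}$ if $\beta>\ell^*$, and larger if $\beta<\ell^*$. Finally, $N\gamma/\sigma=\{N(N+N_0)\}^{1/2}$. \qed

\end{document}
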